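# A short proof of the genericity of regular one-parametric variational inequalities.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gómez Bofill proved that, among the one-parametric variational inequalities in $\mathbb R^n$ with a $C^2$ mapping and finitely many $C^3$ constraints, those that are regular in the sense of Jongen, Jonker and Twilt form an open and dense set in the strong topology. A short, self-contained proof of this theorem is given. The five types of generalized critical points are shown to amount to one condition: certain square systems have only simple zeros. Openness then follows from the compactness of the sphere, and density from Sard's theorem in its elementary case. The accompanying theorem on almost all affine perturbations is obtained for the same $C^2$/$C^3$ data.

**Keywords:** one-parametric variational inequalities, generalized critical points, genericity, Sard's theorem

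## 1 Introduction.

Let $(F,H,G):\mathbb R^n\times\mathbb R\to\mathbb R^n\times\mathbb R^m\times\mathbb R^p$ be given, and put
$$M(t)=\{x\in\mathbb R^n\mid H(x,t)=0,\ G(x,t)\ge0\}.$$
For each value of the parameter $t$ one looks for a point $x\in M(t)$ with
$$F(x,t)^T(x'-x)\ge0\qquad\text{for all }x'\in M(t).$$

Path-following methods need to know which singularities can occur as $t$ varies (see e.g. [3]). For optimization problems, Jongen, Jonker and Twilt [7] showed that generically every generalized critical point is of one of five types. Rückmann and Tammer [9] achieved this regularity by linear-quadratic perturbations. Gómez Bofill [2, Theorems 3 and 4] extended both results to variational inequalities. More recent work classifies generic families of constraints [4], or obtains non-degeneracy for almost every parameter value [6].

The proof in [2] uses transversality to manifolds of block matrices of prescribed rank, together with a normal form argument for Type 3. For the other types it refers to the long proof in [9]. Openness and density are then obtained by patching, with the help of a local stability theorem for the five types.

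Our purpose is to prove both theorems without these tools. To the multiplier equations we append one scalar equation, a product of the quantities whose vanishing signals a singularity. A problem is regular exactly when the resulting square systems have only simple zeros over the feasible set. This gives openness at once. Since Sard's theorem is applied only to square or overdetermined systems, the data need not be smoothed. Finally, one weighted affine perturbation replaces the patching. Besides calculus and linear algebra, we use only the theorems of Sard and Fubini.

Several ingredients are known. Multipliers of Fritz John type, normalized to a sphere, were used for bifurcation analysis by Tiahrt and Poore [11]. The enlarged system in Lemma 1 goes back to Moore and Spence [8]. Agostiniani, Rossi and Savaré [1, Theorem 1.3 and Lemma 2.8] combined such a system with Sard's theorem to treat affine perturbations in the unconstrained case, and their argument is the closest to ours. The description of Types 3 and 4 as quadratic turning points appears in [2, Remarks 4 and 6], and the determinant test for Type 3 in [2, Theorem 1]. Step 2 in our proof of Theorem 1 follows the argument indicated in [2], which is modelled on [9].

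Section 2 recalls the five types and proves their description by simple zeros. Section 3 contains the perturbation theorem and the genericity theorem.

## 2 Regular one-parametric variational inequalities.

Throughout, the data $(F,H,G)$ belong to
$$\mathcal D=C^2(\mathbb R^{n+1},\mathbb R^n)\times C^3(\mathbb R^{n+1},\mathbb R^{m+p}).$$
We write $z=(x,t)$, $J=\{1,\dots,p\}$, $M=\{z\mid H(z)=0,\ G(z)\ge0\}$ and $J_0(z)=\{j\in J\mid g_j(z)=0\}$. With an index set $K\subset J$ we associate
$$q=m+|K|,\qquad \Pi=(H,G_K),\qquad B=D_x\Pi,\qquad L(z,u)=F(z)-B(z)^Tu,$$
where $u=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^K$. The columns of the matrix $W$ form a basis of $\ker B$ at the point considered. A matrix of size zero counts as nonsingular.

A point $z\in M$ is a *generalized critical point* (g.c. point) if, for $K=J_0(z)$, the columns of the matrix $E=(F,-B^T)$ are linearly dependent. The LICQ is the condition $\operatorname{rank}B=q$ for this $K$.

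**Definition 1** *(see [2], [7])*
Let $z$ be a g.c. point and $K=J_0(z)$. In the first three types the LICQ holds, $\bar u=(\bar\lambda,\bar\mu)$ solves $L(z,\bar u)=0$, and the derivatives of $L$ are taken at $(z,\bar u)$.

**Type 1:** All $\bar\mu_j\neq0$, and $W^TD_xL\,W$ is nonsingular.

**Type 2:** Exactly one $\bar\mu_l$ vanishes. With the subscript $+$ referring to $K\setminus\{l\}$, both $W^TD_xL\,W$ and $W_+^TD_xL\,W_+$ are nonsingular. Moreover $\gamma=D_xg_l\,(\alpha+\beta)+D_tg_l\ne0$, where
$$\alpha=-B_+^T(B_+B_+^T)^{-1}D_t\Pi_+,\qquad \beta=-W_+(W_+^TD_xL\,W_+)^{-1}W_+^T(D_xL\,\alpha+D_tL).$$

**Type 3:** All $\bar\mu_j\ne0$, the matrix $W^TD_xL\,W$ has corank one, and $\beta_1\beta_2\neq0$, where
$$\begin{aligned}\beta_1&=v_2^TD_x^2L[v_1,v_1]-2r_1^TD_x^2\Pi[v_1,v_2]-r_2^TD_x^2\Pi[v_1,v_1],\\ \beta_2&=v_2^TD_tL-r_2^TD_t\Pi.\end{aligned}$$
Here $v_1,v_2\in\ker B\setminus\{0\}$ and $r_1,r_2\in\mathbb R^q$ satisfy $D_xL\,v_1=B^Tr_1$ and $(D_xL)^Tv_2=B^Tr_2$.

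In the last two types $\operatorname{rank}B=q-1$, and a vector $\bar u=(\bar\lambda,\bar\mu)$ spanning $\ker B^T$ has all $\bar\mu_j\ne0$.

**Type 4:** $q\le n$, $\bar u^TD_t\Pi\ne0$, the matrix $R=W^TD_x^2(\bar u^T\Pi)W$ is nonsingular, and $F^TWR^{-1}W^TF\ne0$.

**Type 5:** $q=n+1$, the matrix $D\Pi$ is nonsingular, and the solution $\hat u=(\hat\lambda,\hat\mu)$ of $(D\Pi)^T\hat u=(F,0)$ satisfies $\hat\mu_j\bar\mu_k\ne\hat\mu_k\bar\mu_j$ for all $j\ne k$ in $K$.

These are the conditions of [2]. There the vectors $r_1,r_2$ are written out with the Moore–Penrose inverse, and some expressions in Types 4 and 5 carry a nonzero factor.

**Definition 2**
A problem $(F,H,G)\in\mathcal D$ is *regular* if each of its g.c. points is of one of the Types 1–5. The set of regular problems is denoted by $\mathcal V$.

### 2.1 A test function.

A zero of a $C^1$ system with as many equations as unknowns is called *simple* if the Jacobian matrix is nonsingular there. For $K\subset J$ put $\theta=(\theta_0,u)\in\mathbb R^{1+q}$ and $y=(x,\theta)$, and define
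$$\Phi_K(z,\theta)=\big(E(z)\theta,\ \Pi(z),\ |\theta|^2-1\big),\qquad \delta_K=\det D_y\Phi_K .$$
The system $\Phi_K$ has one more unknown than equations. We complete it to the square $C^1$ system $\Psi_K=(\Phi_K,\tau_K)$ with the test function
$$\tau_K=\prod_{j\in K}\mu_j\cdot\prod_{j\in J\setminus K}g_j\cdot\begin{cases}\delta_K&\text{if }q\le n,\\ \theta_0&\text{if }q>n.\end{cases}$$
The subscript $K$ is omitted when it is clear.

**Remark 1**
The following two rules will be used repeatedly.

(a) A zero of $(\Phi,f)$, with $f$ scalar, is simple if and only if $\ker D\Phi$ is a line on which $Df$ is not zero. By the product rule, a zero of $\Psi$ is simple if and only if exactly one factor $f$ of $\tau$ vanishes there and the point is a simple zero of $(\Phi,f)$.

(b) Let $l\in K$. Eliminating the variable $\mu_l$ from $(\Phi_K,\mu_l)=0$ gives $(\Phi_{K\setminus\{l\}},g_l)=0$. Thus the zeros of these two systems correspond to each other. So do the simple zeros, as one sees by expanding the Jacobian determinant along the row of the equation $\mu_l=0$.

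The next lemma is the classical description of a quadratic turning point.

**Lemma 1** *(see also [1], [8])*
*Let $\Phi:\mathbb R^k\times\mathbb R\to\mathbb R^k$ be any $C^2$ mapping, let $\delta=\det D_y\Phi$, and let $(y,t)$ be a zero of $(\Phi,\delta)$.*

1. *This zero is simple if and only if $D_y\Phi$ has corank one and*
$$w^TD_t\Phi\ne0,\qquad w^TD_y^2\Phi[v,v]\ne0,$$
*where $v$ spans $\ker D_y\Phi$ and $w$ spans $\ker(D_y\Phi)^T$.*
2. *It is simple whenever, for some $v$, the point $(y,t,v)$ is a simple zero of $(\Phi,\ D_y\Phi\,v,\ |v|^2-1)$.*

*Proof:*
The derivative $D\Phi$ is onto exactly when the corank is one and $w^TD_t\Phi\ne0$. In that case $\ker D\Phi$ is spanned by $(v,0)$, and the adjugate of $D_y\Phi$ is $c\,vw^T$ with $c\neq0$. Jacobi's formula gives $D\delta\,(v,0)=c\,w^TD_y^2\Phi[v,v]$, which proves the first statement.

Under the hypothesis of the second statement $D\Phi$ is onto. If $w^TD^2_y\Phi[v,v]=0$, there is a vector $v'\perp v$ with $D_y^2\Phi[v,v]+D_y\Phi\,v'=0$. Then the Jacobian matrix of the enlarged system annihilates $(v,0,v')$, a contradiction. □

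Now fix $K$ and a zero $(z,\theta)$ of $\Phi=\Phi_K$. Put $Q=D_x(E\theta)$ and $S=W^TQW$. For $v=(\xi,\eta)$ with $\eta=(\eta_0,\eta')\in\mathbb R^{1+q}$ we have
$$D_y\Phi\,v=(Q\xi+E\eta,\ B\xi,\ 2\theta^T\eta).\tag{1}$$
The range of $B^T$ is $\ker W^T$. Hence, for given $\xi$ and $\eta_0$, some $\eta'$ makes the first two blocks of (1) vanish if and only if
$$\xi=Wa\quad\text{with}\quad Sa+\eta_0W^TF=0.\tag{2}$$
Adding a suitable multiple of $\theta$ to $\eta$ then makes the third block vanish too.

**Lemma 2**
*Let $\operatorname{rank}B=q$. Then $\theta_0\ne0$, $\ker E=\mathbb R\theta$, $W^TE=0$, and every nonzero vector in $\ker D_y\Phi$ has $\xi\ne0$. With $\bar u=u/\theta_0$ the following statements hold.*

1. *$\delta\ne0$ if and only if $W^TD_xL\,W$ is nonsingular.*
2. *$(z,\theta)$ is a simple zero of $(\Phi,\delta)$ if and only if this matrix has corank one and $\beta_1\beta_2\neq0$.*

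*Proof:*
The first three claims hold because $B^T$ is injective and $\theta_0F=B^Tu$. A kernel vector $(0,\eta)$ has $\eta\in\ker E\cap\theta^\perp=\{0\}$. By (2), the map $v\mapsto\xi$ is therefore an isomorphism from $\ker D_y\Phi$ onto $W\ker S$. Since $Q=\theta_0D_xL$, the matrices $D_y\Phi$ and $W^TD_xL\,W$ have the same corank.

Suppose this corank is one. By (1), the vectors of Lemma 1 can be taken as
$$v=\big(v_1,\ (0,\theta_0r_1)+\kappa\theta\big),\qquad w=(v_2,\,-\theta_0r_2,\,0),$$
with $\kappa$ chosen so that $\eta\perp\theta$. Differentiating, we find
$$w^TD_t\Phi=\theta_0\beta_2,\qquad w^TD_y^2\Phi[v,v]=\theta_0\beta_1+2\kappa\,v_2^TQv_1 .$$
As $v_2^TQv_1=\theta_0(Bv_2)^Tr_1=0$, Lemma 1 completes the proof. □

If $\theta_0=0$, then $S=-W^TD_x^2(u^T\Pi)W$ is symmetric and does not involve $F$. In this case we consider the conditions
$$u^TD_t\Pi\ne0,\qquad\operatorname{rank}B=q-1,\qquad\det S\ne0,\tag{3}$$
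$$F^TWS^{-1}W^TF\ne0.\tag{4}$$

**Lemma 3**
*Let $\theta_0=0$. Then $\delta=0$, and the following statements hold.*

1. *$(z,\theta)$ is a simple zero of $(\Phi,\theta_0)$ if and only if (3) holds.*
2. *It is a simple zero of $(\Phi,\delta)$ if and only if (3) and (4) hold. In that case $\ker E=\mathbb R\theta$.*

*Proof:*
Since $B^Tu=0$, the vector $w=(0,u,0)$ satisfies $w^TD_y\Phi=0$. Thus $\delta=0$, and both kinds of simplicity require $w^TD_t\Phi=u^TD_t\Pi\ne0$. Assume this inequality. Then every vector in $\ker D\Phi$ has $t$-component zero, so $\ker D\Phi$ can be identified with $Z=\ker D_y\Phi\ne\{0\}$.

The zero of $(\Phi,\theta_0)$ is simple if and only if $Z$ contains no nonzero vector with $\eta_0=0$. By (1), such a vector with $\xi=0$ exists exactly when $\dim\ker B^T\ge2$. By (2), one with $\xi\ne0$ exists exactly when $S$ is singular. This proves the first statement. It also shows that (3) holds if and only if $Z$ is a line spanned by a vector with $\eta_0=1$. By (2), that vector has $\xi=-WS^{-1}W^TF$.

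For every $v\in Z$, formula (1) gives
$$w^TD_y^2\Phi[v,v]=-\xi^TQ\xi=\eta_0F^T\xi .$$
By Lemma 1, the zero of $(\Phi,\delta)$ is simple if and only if $Z$ is a line spanned by a vector with $\eta_0=1$ and $F^T\xi\ne0$. This is (3) together with (4). In that case $Z$ contains no nonzero vector $(0,\eta)$, so $\ker E=\mathbb R\theta$. □

### 2.2 The five types as simple zeros.

**Proposition 1**
*For $z\in M$ the following conditions are equivalent.*

*(a) Either $z$ is not a g.c. point, or it is of one of the Types 1–5.*

*(b) For every $K\subset J$, every zero of $\Psi_K$ of the form $(z,\theta)$ is simple.*

*Proof:*
Symbols without a subscript refer to $J_0=J_0(z)$. A zero of $\Phi_K$ over $z$ requires $K\subset J_0$. For such $K$, these zeros correspond to the unit vectors $\theta\in\ker E$ with $\mu_j=0$ for $j\in J_0\setminus K$. If $z$ is not a g.c. point, there are none and both conditions hold. So let $z$ be a g.c. point.

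*Case 1: the LICQ holds.* Here $\theta$ is unique up to sign. If no $\mu_j$ vanishes, only $K=J_0$ occurs, and $\delta$ is the only factor of $\tau$ that can vanish. By Lemma 2, (b) then says that $z$ is of Type 1 or 3. If at least two of the $\mu_j$ vanish, both (a) and (b) fail.

Suppose that exactly one $\mu_l$ vanishes. The sets that occur are $J_0$ and $J_0\setminus\{l\}$, with the vanishing factors $\mu_l$ and $g_l$ respectively. By Remark 1, (b) says that $\delta\ne0$, that $\delta_+\ne0$, and that the zero of $(\Phi_+,g_l)$ is simple. By Lemma 2, the first two conditions are the two nonsingularity conditions of Type 2. When they hold, $\ker D\Phi_+$ is spanned by a vector with $t$-component 1. Since $W_+^TE_+=0$, its $x$-component $\xi$ satisfies
$$B_+\xi+D_t\Pi_+=0,\qquad W_+^T(D_xL\,\xi+D_tL)=0 .$$
The first equation gives $\xi-\alpha\in\ker B_+$, and the second then gives $\xi-\alpha=\beta$. The value of $Dg_l$ on this vector is thus $\gamma$. Hence (b) is equivalent to Type 2.

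*Case 2: the LICQ fails and $q\le n$.* Take a unit vector $u\in\ker B^T$ and put $\theta=(0,u)$. By Lemma 3, $(z,\theta)$ is a zero of $\Psi$. It is simple if and only if all $\mu_j\ne0$ and (3), (4) hold, that is, if and only if $z$ is of Type 4. In that case $\ker E=\mathbb R\theta$, so only $K=J_0$ occurs and $(z,\pm\theta)$ are the only zeros to be examined.

*Case 3: $q>n$.* A unit vector $\bar u\in\ker B^T$ gives a zero of $\Psi$. This zero can be simple only if the rows of $D\Pi$ are independent. Thus each of (a) and (b) implies that $q=n+1$ and that $D\Pi$ is nonsingular, and we assume this.

Then $\ker E$ is the plane with basis $(0,\bar u)$, $(1,\hat u)$. At each unit vector $\theta$ of this plane, $\ker D\Phi$ is the line of vectors with $z$-component zero and $\theta$-component in $\ker E\cap\theta^\perp$. By Remark 1(a), all zeros of $\Psi$ over $z$ are therefore simple if and only if the linear forms $\theta_0$ and $\mu_j$, $j\in J_0$, are nonzero and pairwise independent on $\ker E$. Their values on the basis are $(0,1)$ and $(\bar\mu_j,\hat\mu_j)$. So this condition is exactly Type 5.

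It remains to examine a zero of $\Phi_K$ with $K\ne J_0$ over a point of Type 5. No two of the forms above vanish together at a unit vector. Hence $K=J_0\setminus\{l\}$ and $\mu_j\ne0$ for $j\in K$. Since $\bar\mu_l\neq0$, the $n\times n$ matrix $B_K$ is nonsingular, and Lemma 2 gives $\delta_K\ne0$. The only vanishing factor of $\tau_K$ is thus $g_l$, and the zero is simple by Remark 1(b). □

Let $\mathbf j(z)$ denote the *jet* of the data at $z$: the vector of all partial derivatives of $F$ of order at most 2 and of $(H,G)$ of order at most 3, the values included.

**Proposition 2**
*There is a closed set $\mathcal B$ of jets such that a problem in $\mathcal D$ is regular if and only if $\mathbf j(z)\notin\mathcal B$ for all $z\in\mathbb R^{n+1}$.*

*Proof:*
Both $\Psi_K$ and $\det D\Psi_K$ are polynomial in $\mathbf j(z)$ and $\theta$. The conditions
$$G\ge0,\qquad\Psi_K=0,\qquad\det D\Psi_K=0$$
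therefore define a closed set of pairs $(\mathbf j,\theta)$. They include $H=0$ and $|\theta|=1$. As the sphere is compact, the projection of this set to the space of jets is closed. Let $\mathcal B$ be the union of these projections over all $K\subset J$, and apply Proposition 1. □

## 3 Generic properties.

### 3.1 Affine perturbations.

We need Sard's theorem [10] only in the following elementary case. For a $C^1$ mapping from a $C^1$ submanifold of Euclidean space of dimension at most $s$ into $\mathbb R^s$, the image of the set of points where the derivative is not onto has Lebesgue measure zero.

**Lemma 4** *(see also [5, Chapter 3])*
*Let $\Xi$ be a $C^1$ mapping from an open subset of $\mathbb R^s\times\mathbb R^k$ to $\mathbb R^l$, where $l\ge k$, and let $D\Xi$ be onto at every zero. Then, for almost all $P\in\mathbb R^s$, the system $\Xi(P,\cdot)$ has only simple zeros if $l=k$, and no zeros if $l>k$.*

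*Proof:*
The zero set is a $C^1$ manifold of dimension $s+k-l\le s$, or is empty. Apply Sard's theorem to its projection to $\mathbb R^s$. If $l>k$, the derivative of the projection is nowhere onto. If $l=k$, it is onto exactly where it is injective on $\ker D\Xi$, that is, at the simple zeros of $\Xi(P,\cdot)$. □

Let $P=(A,b,C,d)$ range over $\mathbb R^{n\times n}\times\mathbb R^n\times\mathbb R^{(m+p)\times n}\times\mathbb R^{m+p}$. For $\rho=1$ the following result contains Theorem 3 of [2].

**Theorem 1** *(see also [2], [9])*
*Let $(\bar F,\bar H,\bar G)\in\mathcal D$, and let $\rho:\mathbb R^{n+1}\to(0,\infty)$ be of class $C^3$. Then the set of all $P$ for which the problem*
$$F=\bar F+\rho\cdot(Ax+b),\qquad(H,G)=(\bar H,\bar G)+\rho\cdot(Cx+d)\tag{5}$$
*is not regular has Lebesgue measure zero.*

*Proof:*
For $K\subset J$ let $\mathcal F_K$ be the list of functions $\theta_0$, $\mu_j$ $(j\in K)$, $g_j$ $(j\notin K)$.

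*Step 1.* We claim that, for $P$ outside a Borel null set $\mathcal N_0$ and for every $K$, the following statements hold.

(i) At a zero of $\Phi$ at most one $f\in\mathcal F_K$ vanishes. If one does, the point is a simple zero of $(\Phi,f)$.

(ii) A zero of $(\Phi,\delta)$ with $\operatorname{rank}B=q$ is simple, and no $f\in\mathcal F_K$ vanishes there.

For a sublist $N\subset\mathcal F_K$ consider the $C^1$ systems
$$\Phi=0,\qquad f=0\ \ (f\in N),\tag{6}$$
$$\Phi=0,\qquad f=0\ \ (f\in N),\qquad D_y\Phi\,v=0,\qquad|v|^2=1.\tag{7}$$
In (6) we take $N\ne\emptyset$, and the number of equations exceeds the number of unknowns $(z,\theta)$ by $|N|-1$. In (7) the unknowns $(z,\theta,v)$ are restricted to the open set where $\theta_0\ne0$ and $\xi\ne0$, and the excess is $|N|$.

We check that both systems have a surjective derivative at each solution when $P$ is also a variable. Keep $z$ fixed. Since $\rho(z)>0$, the quantities
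$$(H,G)(z),\qquad D_x(H,G)(z),\qquad F(z),\qquad A$$
are affine coordinates on the space of the $P$: they determine in turn $Cx+d$, $C$, $Ax+b$ and $A$. Using (1), arrange the equations (7) as follows.

| Equations | Variable | Reason for surjectivity |
|---|---|---|
| $\theta^T\theta=1$, and those of $\theta_0=0$, $\mu_j=0$ given by $N$ | $\theta$ | $\theta$ and the coordinate vectors concerned are orthonormal |
| $\Pi=0$, and the $g_j=0$ given by $N$ | $(H,G)(z)$ | these are distinct coordinates |
| $v^Tv=1$, $\theta^T\eta=0$ | $v$ | $v$ and $(0,\theta)$ are orthonormal |
| $B\xi=0$ | $B(z)$ | $\xi\ne0$ |
| $E\theta=0$ | $F(z)$ | $\theta_0\neq0$ |
| $Q\xi+E\eta=0$ | $A$ | $A$ enters as $\rho\,\theta_0A\xi$, and $\theta_0\xi\ne0$ |

Each line has a surjective derivative with respect to its own variable and does not involve the variables of later lines. The whole derivative is therefore onto. For (6), take the first two lines, followed by $E\theta=0$ with the variable $E(z)$. This last derivative is onto because $\theta\ne0$.

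Apply Lemma 4 to these finitely many systems. Its conclusion for (6) is (i). At a point as in (ii), choose a unit vector $v\in\ker D_y\Phi$ and let $N$ consist of the members of $\mathcal F_K$ that vanish there. By Lemma 2 we have $\theta_0\ne0$ and $\xi\ne0$, so we obtain a solution of (7). Hence $N=\emptyset$ and the solution is simple. The second part of Lemma 1 now gives (ii).

*Step 2.* For fixed $(A,C,d)$, almost every $b$ has the following property.

(iii) For every $K$ with $q\le n$, condition (4) holds at all simple zeros of $(\Phi,\theta_0)$.

Indeed, by Lemma 3 these zeros and their matrices $W$, $S$ do not depend on $b$. They are isolated, so there are at most countably many. At each of them $S$ is symmetric and nonsingular of size $n-q+1\ge1$. The left side of (4) is thus a nonzero polynomial in $b$, and it vanishes only on a null set.

*Step 3.* We show that (i), (ii) and (iii) imply regularity. By Proposition 1 it is enough to see that every zero $(z,\theta)$ of every $\Psi_K$ is simple. If $q>n$ or $\delta\ne0$, this follows from (i).

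Let $q\le n$ and $\delta=0$. If $\operatorname{rank}B=q$, it follows from (ii). Otherwise take a unit vector $u\in\ker B^T$. The points $(z,\pm(0,u))$ are simple zeros of $(\Phi,\theta_0)$ by (i), so they satisfy (3), and they satisfy (4) by (iii). Lemma 3 shows that they are simple zeros of $(\Phi,\delta)$ and that $\theta=\pm(0,u)$. Since $\theta_0=0$, no other factor of $\tau$ vanishes, again by (i). So the zero is simple.

Finally, let $\mathcal N$ be the set of all $P$ for which (5) is not regular. By Proposition 2 it is the projection of a closed set of pairs $(P,z)$, hence a countable union of compact sets. By Steps 1–3, the Borel set $\mathcal N\setminus\mathcal N_0$ has a null section for every fixed $(A,C,d)$. Fubini's theorem shows that $\mathcal N$ is a null set. □

**Remark 2**
For $\xi\ne0$ the map $A\mapsto A\xi$ is already onto when restricted to symmetric matrices. Theorem 1 therefore remains true, with the same proof, when $A$ ranges over the symmetric matrices. If $\rho=1$ and $\bar F$ is the $x$-gradient of an objective function, these are the linear-quadratic perturbations of an optimization problem, the subject of [9].

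### 3.2 Openness and density.

The space $\mathcal D$ carries the product of the strong (Whitney) $C^2$ and $C^3$ topologies (see e.g. [5]). A neighbourhood base at a problem with jet $\bar{\mathbf j}$ is formed by the sets
$$U_e=\{(F,H,G)\in\mathcal D\ :\ |\mathbf j(z)-\bar{\mathbf j}(z)|<e(z)\ \text{ for all }z\},$$
where $e:\mathbb R^{n+1}\to(0,\infty)$ is continuous.

**Theorem 2** *(Theorem 4 of [2])*
*In this topology, the regular problems form an open and dense subset $\mathcal V$ of $\mathcal D$.*

*Proof:*
Let $(\bar F,\bar H,\bar G)$ be regular. By Proposition 2, the continuous function
$$e(z)=\min\{1,\operatorname{dist}(\bar{\mathbf j}(z),\mathcal B)\}$$
is positive and $U_e\subset\mathcal V$. Hence $\mathcal V$ is open.

Now let $(\bar F,\bar H,\bar G)\in\mathcal D$ and $e$ be arbitrary. Take a locally finite smooth partition of unity $\varphi_1,\varphi_2,\dots$ on $\mathbb R^{n+1}$ with compact supports. Choose $c_k>0$ so small that the jet of $c_k\varphi_k\cdot(Ax+b,\,Cx+d)$ has norm less than $2^{-k}e(z)$ for all $z$ and all $|P|\le1$. The function $\rho=\sum_kc_k\varphi_k$ is smooth and positive. With this weight, the problem (5) lies in $U_e$ for every $P$ in the unit ball. By Theorem 1 it is regular for almost every such $P$. Hence $\mathcal V$ is dense. □
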